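# ON RECOGNIZING PERFECT TWO-DIMENSIONAL GRAMMARS

Claude

*Autonomous unpublished manuscript*

The question is considered of how to tell whether a two-dimensional grammar is perfect in the sense of Schlesinger. On a finite field the problem is polynomial for two symbols per cell and coNP-complete for three. For translation-invariant nearest-neighbor grammars, taken on the whole plane or on all rectangles with a frame, it is undecidable. This remains so when every symbol and permitted pair is used on the plane and two-dimensional programming is exact on every framed rectangle.

## THE PRESENT STATE OF THE PROBLEM OF PERFECT GRAMMARS

Schlesinger [1] proposed two algorithms for analyzing images. The first, elimination, is now called arc consistency. The second, two-dimensional programming, is now the basic linear programming relaxation of the max-sum problem [2]. Either may reply "don't know," and both are justified in [1] for the grammars called perfect. Perfection also guarantees that the local optimality test of [1], at which block-coordinate methods stop [2, 3], is sufficient.

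It is shown in [1] that every grammar on a tree is perfect, and it is noted that every finite set of images has a perfect grammar. No means is given of checking the grammar that one has actually written down, and we have not found this question in the later literature. Three groups of investigations are close to it.

1. Conditions for the success of local methods have been found for whole classes of problems, defined by the structure [4] or by the permitted relations and cost functions [5–7]. They do not decide the question for an individual grammar.

2. For individual objects, several related properties are coNP-complete. These are completeness properties of unit propagation for a Boolean formula [8, 9], integrality of a polyhedron [10], and the property that a sign pattern forces linear independence, which defines the L-matrices of Klee, Ladner, and Manber [11]. The last is the closest to our work, and we borrow from it the comparison of a linear system with its sign pattern.

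3. Tiling problems are undecidable [12, 13]. The difficulty there is to know which pictures the rules generate.

One might therefore hope that perfection becomes recognizable when the pictures are known, useless symbols have been discarded, and the linear program is known to be exact. The present article shows that it does not. On a framed rectangle, our undecidable grammars generate nothing more than one character from a finite font, in an arbitrary position. The whole difficulty comes from the sharing of structural elements between characters.

## PERFECT, EXACT, AND TRIM GRAMMARS

We use the terminology of [1]. A *grammar* consists of a graph, whose vertices are called *cells* and form the *field*; a finite set of *nodes* in each cell; and a set of *arcs*, each joining nodes of adjacent cells. A *variant* (in [1], a feasible variant) is a choice of one node in each cell such that the nodes chosen in adjacent cells are joined by an arc. We do not distinguish the visual field from the description field until the last section.

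A *subgrammar* is obtained by deleting nodes and arcs. It is *nonempty* if every cell retains a node. It is *undiminishable* if it contains both ends of each of its arcs, and each of its nodes has an arc toward every adjacent cell. On a finite field, elimination finds the greatest undiminishable subgrammar in polynomial time.

**Definition 1.** A subgrammar is *deceptive* if it is nonempty and undiminishable but has no variant. A grammar is *perfect* if it has no deceptive subgrammar. It is *trim* if every node and every arc enters into some variant.

On a finite field, the dual program of [1] assigns nonnegative masses α to the nodes and β to the arcs. The masses of the nodes in a cell sum to one, and

α(σ) = Σ_{σ′ in t′} β(σ, σ′)  (1)

for each node σ and each cell t′ adjacent to the cell of σ. We call such an assignment a *fractional variant*. A variant is identified with its assignment of zeros and ones.

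**Definition 2.** A grammar on a finite field is *exact* if every fractional variant is a convex combination of variants.

For an exact grammar the linear program gives the true maximum of every additive similarity function.

A perfect grammar is exact. Indeed, the support of a fractional variant is nonempty and undiminishable, and so contains a variant. We subtract the largest possible multiple of this variant and continue by induction on the support.

A finite grammar is imperfect precisely when some minimal nonempty undiminishable subgrammar is not a single variant. Minimality is verified by deleting each node or arc in turn and running elimination. Hence the problem of perfection belongs to coNP.

## GRAMMARS WITH TWO SYMBOLS IN A CELL

**THEOREM 1.** A finite grammar with at most two nodes in each cell is perfect if and only if it is exact, and this can be tested in polynomial time.

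**Proof.** Run elimination. If a cell becomes empty, both properties hold vacuously. Otherwise consider the graph on the cells that retain two nodes. Each of its edges carries a matching, that is, two disjoint arcs. Call a cycle *twisted* if matchings can be chosen on its edges so that one circuit interchanges the two nodes of a cell.

Suppose there is a twisted cycle. Keep its matchings, one matching on every other edge of this graph, and all surviving arcs at the one-node cells. This subgrammar has no variant. It supports the fractional variant that gives mass 1/2 to each node of a two-node cell. The grammar is therefore neither perfect nor exact.

Suppose there is no twisted cycle, and take any nonempty undiminishable subgrammar. Choose matchings between its adjacent two-node cells. In each connected component of these cells, choose a node and carry it along the matchings. No conflict arises. The node of a one-node cell is joined to all nodes of the adjacent cells, so we obtain a variant. The grammar is perfect, and hence exact.

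Finally, an edge carries two matchings only if it has all four arcs. It suffices to check that all such edges are bridges and that the unique matchings on the other edges are consistent. Q.E.D.

## THE "THREE PAIRS" GRAMMAR

The following way of prescribing a grammar will be useful. Let J be a finite set, and attach to every cell a partition of J. The nodes of the cell are the classes of its partition. Classes in adjacent cells are joined when they intersect. Every j ∈ J gives a variant, and the grammar is trim. A cell with partition {S, J∖S} will be called an *indicator* of S. Empty classes are omitted.

Let J consist of three pairs p_k = {a_k, a′_k}, with k taken modulo 3. Consider the six sets

p_k,  {a_k} ∪ p_{k+1}  (k = 1, 2, 3).  (2)

Take two cells carrying the partition into single elements. For each set (2), take an indicator adjacent to both cells.

In a fractional variant, the difference between the masses in the two cells has zero sum on every set (2). It therefore vanishes at each a_k, and then at each a′_k. Thus the grammar is exact and has just six variants.

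Now keep only a₁, a₂, a₃ in the first cell and only a′₁, a′₂, a′₃ in the second. Every set (2) contains a whole pair, and so does its complement. Both nodes of every indicator keep arcs on both sides, and the subgrammar is deceptive.

We shall use this example as a switch, which is either entirely absent or present in a deceptive state.

## RULE SYSTEMS AND FALSE SOLUTIONS

A *rule system* consists of a set of variables, *implications* x → Y, and *exclusions* (x, y). Here Y is a finite, possibly empty, set of variables not containing x, and x ≠ y. Each variable occurs in finitely many rules. A set A of variables is *admissible* if:

- it is finite and nonempty;
- it meets Y whenever x ∈ A and x → Y is an implication;
- it does not contain both variables of any exclusion.

From a rule system we shall construct a set J and three families of finite subsets of J, called *rows* of levels 1, 2, and 3.

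**Definition 3.** A quadruple (J₀, J₁, J₂, J₃) of subsets of J *respects* a set S at level i if S meets both J_{i−1} and J_i or meets neither. It is a *false solution* if its sets are finite, are not all empty, have no common element, and respect every row at its level.

With two sets in place of four, this is the condition on sign vectors studied in [11]. In that case, however, any false solution can be overlaid on another: (A, B) and (A′, B′) give (A ∪ (A′∖B), B ∪ (B′∖A)). This obstructs a direct encoding of exclusions, and it is the reason for using four sets.

A *block of level ℓ* consists of six new elements a_k, a′_k. At level ℓ it has the rows (2). At each of the other two levels, every one of its elements is a row by itself. For a block B we write a(B), a′(B), p(B) for its a₁, a′₁, p₁. The construction is as follows.

1. Each variable x receives a block of level 2, also denoted by x.

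2. Each implication x → Y receives one row of level 2, consisting of a(x) and all the pairs p(y), y ∈ Y.

3. Each exclusion (x, y) receives its own block B of level 1, its own block C of level 3, and three further elements U, W, V. They have the following additional rows.

| Element | Level 1 | Level 2 | Level 3 |
|---|---|---|---|
| U | {U} ∪ p(B) | {U, a(x)}, {U, a′(x)} | {U} |
| W | {W, a(B)}, {W, a′(B)} | {W} ∪ p(x) ∪ p(y) | {W, a(C)}, {W, a′(C)} |
| V | {V} | {V, a(y)}, {V, a′(y)} | {V} ∪ p(C) |

The set J consists of all these elements. By inspection,

*every row is disjoint from at least one of the three pairs of any given block.*  (3)

**Assertion 1.**

a) A real function on J whose sum is zero on every row of some one level is identically zero.

b) If a false solution exists, then an admissible set exists.

c) Every admissible set A gives a false solution with two further properties. Every pair of a block x ∈ A meets all four sets J_i. Every element that occurs belongs either to such a block or to the construction for an exclusion containing a variable of A.

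**Proof.** a) The function vanishes on the blocks, by the calculation following (2) or by the one-element rows. At every level, each of U, W, V lies in a row whose other elements belong to blocks. Hence it vanishes on these elements too.

b) Consider an element of a block of level ℓ. By the one-element rows, its membership in J_i is the same for all i < ℓ, and the same for all i ≥ ℓ. It does not belong to all four sets. It is therefore *absent*, or *inner* (belonging exactly to the sets with i < ℓ), or *outer* (belonging exactly to those with i ≥ ℓ).

By the row p_k, the pair p_k either is absent or has one inner and one outer element. By the row {a_k} ∪ p_{k+1}, if p_k is present then so is p_{k+1}. Thus a block either is absent or has all three pairs split in this way. In the second case we call it *active*. Let A be the finite set of variables whose blocks are active.

The row of an implication x → Y shows that, if x is active, some y ∈ Y is active.

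Next we note the following. If a block D of level ℓ is active, and {Q, a(D)} and {Q, a′(D)} are rows of that level, then

Q ∈ J_{ℓ−1} ∩ J_ℓ.  (4)

Indeed, the row with the inner element forces Q ∈ J_ℓ, and the row with the outer element forces Q ∈ J_{ℓ−1}.

Consider an exclusion (x, y). If x is active, then (4) and the row {U} put U in J₁, J₂, and J₃. Hence U ∉ J₀. The row {U} ∪ p(B) then makes B active, and (4) gives W ∈ J₀ ∩ J₁. Symmetrically, if y is active, then W ∈ J₂ ∩ J₃. Thus x and y are not both active.

It remains to show that A is nonempty. Suppose it is empty. For each exclusion, the level-2 row of W shows that W ∈ J₁ if and only if W ∈ J₂. If B were active, W would lie in J₀, J₁, J₂, and hence not in J₃. Its level-3 rows would make C active, and (4) would give W ∈ J₃, a contradiction. So B is absent, and by symmetry so is C.

All blocks are now absent. The table shows that each of U, W, V lies in all four sets or in none, and therefore in none. All four sets are empty, contrary to Definition 3.

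c) To activate a block, make its elements a_k inner and its elements a′_k outer. Activate the blocks x ∈ A. For each exclusion (x, y):

- if x ∈ A, activate B, put U in J₁, J₂, J₃, and put W in J₀, J₁;
- if y ∈ A, activate C, put V in J₀, J₁, J₂, and put W in J₂, J₃.

At most one of these cases occurs. Leave all other elements absent. No element lies in all four sets.

The rows of the blocks are respected. The row of an implication either contains an active pair or is entirely absent.

For an exclusion with x ∈ A, the level-1 row of U and the level-2 row of W contain active pairs. The other rows of U are respected because of U itself, and the level-1 rows of W because of W itself. The remaining rows of the table meet neither of the two sets at their level. The case y ∈ A is symmetric. If neither variable lies in A, all rows of the table are entirely absent. Q.E.D.

## RECOGNITION OF PERFECTION ON A FINITE FIELD

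**THEOREM 2.** Deciding whether a finite grammar is perfect is coNP-complete. It remains coNP-hard for trim exact grammars under either one of the following restrictions:

a) the graph of cells has treewidth at most two;

b) every cell has at most three nodes.

Neither number can be lowered unless P = NP, by the result of [1] on trees and by Theorem 1.

**Proof.** Membership in coNP was shown above. Given a formula in conjunctive normal form, take as variables its literals and one further variable g. Impose g → Y for every clause Y, impose x → {g} for every literal x, and exclude complementary literals. An admissible set exists exactly when the formula is satisfiable. Construct J and its rows, which have polynomial size.

a) Take four cells, numbered 0 to 3, each carrying the partition of J into single elements. For every row S of level i, take an indicator of S adjacent to cells i−1 and i. The graph has treewidth at most two, and the grammar is trim.

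In a fractional variant, let y_i(j) be the mass of j in cell i. By (1), the function y_{i−1} − y_i has zero sum on every row of level i. By Assertion 1a, the four functions coincide. They determine all other masses. Thus the grammar is exact, and its variants are just the elements of J.

In a nonempty undiminishable subgrammar, let J_i be the set of nodes of cell i. The quadruple respects every row. A node of these four cells has only one arc toward each indicator, so a common element of the four sets gives a variant. A deceptive subgrammar therefore gives a false solution, and the formula is satisfiable by Assertion 1b.

Conversely, let the formula be satisfiable, and take the false solution of Assertion 1c. By (3), the complement of every row contains a pair meeting all four sets. Keep the nodes J_i in cell i, their arcs, and the ends of those arcs. This subgrammar is deceptive.

b) Replace cell i by a *layer*, consisting of an indicator of {j} for every j ∈ J. For every row S of level i, construct one binary tree over layer i−1 and another over layer i. The leaves are the cells of the layer, and the two subtrees of the root have leaf sets S and J∖S.

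At an internal vertex with leaf set Q = Q′ ∪ Q″, where Q′ and Q″ belong to its children, place two new cells. One is an indicator of Q. The other has partition {Q′, Q″, J∖Q} and is adjacent to the indicators of Q, Q′, Q″. Finally, make the indicators of S in the two trees adjacent.

The variants of one tree are just the elements of J, since the choices lead from the root to exactly one leaf. Grammars on trees are perfect [1], hence exact. A fractional variant thus restricts on each tree to a combination of these variants, whose coefficients y_i(j) are the masses at the leaves. The adjacency between the two indicators of S gives the same equations as before, and exactness follows.

In a nonempty undiminishable grammar on a tree, every node extends to a variant, by choosing arcs outward from it. For a nonempty undiminishable subgrammar of our grammar, let J_i consist of those j whose node {j} remains in layer i. Every tree over this layer contains the variant j for each j ∈ J_i, and its node S remains exactly when S meets J_i. So the quadruple respects the rows, and a common element gives a variant.

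Conversely, given the false solution of Assertion 1c, keep the variants j ∈ J_i in each tree over layer i, and keep the arcs between the surviving nodes of adjacent indicators. Since the rows and their complements are respected, this subgrammar is deceptive. Q.E.D.

## HOMOGENEOUS GRAMMARS. A FONT WITH SHARED ELEMENTS

The principal examples of [1] apply the same rules at every position, on a field of arbitrary size.

**Definition 4.** A *homogeneous grammar* G consists of a finite alphabet, a set of permitted horizontal pairs, a set of permitted vertical pairs, and four subsets of the alphabet, called the *frame*. It defines a grammar G_∞ on ℤ² with nearest-neighbor adjacency, in which the frame plays no role. It also defines a grammar G_{m,n} on each m × n rectangle, in which the cells of each of the four sides are restricted to the corresponding subset.

We shall use the following theorem of Kari [13]. Consider finite sets of Wang tiles containing a blank tile, all of whose sides have the blank color. Call a tiling of the plane *finite* if the number of nonblank tiles in it is finite and nonzero. From a Turing machine one can compute a tile set that has a finite tiling if and only if the machine halts on the empty tape.

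Given a tile set, we form a rule system. Associate the east, west, north, and south sides of a tile with the vectors (1, 1), (−1, −1), (−1, 1), (1, −1). The variables are the pairs (k, u), where k is a nonblank tile and u ∈ ℤ². Different tiles at the same point exclude each other. For each nonblank side of k, with vector d, impose

(k, u) → {(k′, u + d) : the opposite side of k′ has the same color}.

These rules act separately on the two cosets of the diagonal lattice. On either coset, a set satisfying them becomes a tiling when the unused points receive the blank tile. Hence an admissible set exists exactly when a finite tiling exists.

Construct J and its rows in the same way at every point u. Then J consists of pairs (c, u), where c ranges over a finite set of *types*. We call (c, u) a *character* with *center* u. The rows fall into finitely many classes under translation. The elements of any row have either one center, or two centers differing by one of the four diagonal vectors.

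We now draw the characters. Write |w| = |w₁| + |w₂|. Choose a large integer R ≥ 3, and put M = 3R + 2. *Ring i*, for i = 1, 2, 3, is the set |w| = iR. The rings divide the remaining points into *zones* 0, 1, 2, 3, counted outward. Each neighbor of a point of ring i lies in zone i−1 or in zone i. We call the corresponding direction *inward* or *outward*. Both kinds occur at every ring point.

Partition the pairs (c, w), with w on a ring, in the following way.

1. Take one representative S of each translation class of rows of level i. Choose v so that the points v − u, for (c, u) ∈ S, lie on one side of ring i, away from its corners. This is possible because the sides are diagonal. Form the class {(c, v − u) : (c, u) ∈ S}. For sufficiently large R, different representatives can be given disjoint sets of ring points.

2. For each ring point w, the pairs (c, w) not yet used form one further class, if there are any.

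All members of a class have the same inward directions.

The *picture* π_c of type c is defined on all of ℤ². For w on a ring, π_c(w) is the class of (c, w). Such symbols are called *shared*. For all other w, put π_c(w) = (c, a, b), where a and b are the coordinates of w truncated to the interval [−M, M]. This symbol is *private* if |a|, |b| < M, and *remote* otherwise. The character (c, u) writes π_c(t − u) in the cell t.

The grammar G permits exactly the symbols and adjacent pairs that occur in these pictures. Thus G_∞ is trim. The frame permits only remote symbols, with a = −M on the left side, a = M on the right, b = −M at the bottom, and b = M at the top. A character is a variant of G_{m,n} exactly when the square u + [−M, M]² lies in the rectangle.

The following properties are immediate from the construction.

- A private node determines its character and has only one arc in each direction.
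- The private positions of each zone form a connected set.
- A remote symbol (c, a, b) has only one permitted right neighbor unless a = −M, and only one permitted left neighbor unless a = M. The same holds vertically.
- Consequently, every arc is the only arc in its direction for at least one of its ends.

To a shared symbol Σ in a cell t we associate the set

S(Σ, t) = {(c, t − w) : (c, w) ∈ Σ}

of characters that write Σ there. For classes of the first kind, these sets are exactly the rows. For a class of the second kind, the set consists of all characters with one center, possibly with the elements of one row removed.

**Assertion 2.** Let H be an undiminishable subgrammar of G_{m,n} or G_∞. Let J_i be the set of characters that have a private node of zone i in H.

a) If j ∈ J_i, then all private positions of zone i of j lie in the field. The subgrammar H contains every node of j in that zone that falls in the field, and all arcs of j at these nodes.

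b) The quadruple (J₀, J₁, J₂, J₃) respects every row.

c) A character belonging to all four sets is a variant of H.

**Proof.** a) A private node does not lie on the frame. Its cell therefore has four neighbors, and its four arcs belong to H. Connectedness gives all private nodes of the zone.

In zone 3 it follows that the center lies in the field. Any remote position in the field has a neighbor in zone 3, also in the field, that is nearer to the center. The outward arc from that neighbor is unique. Induction on |w| gives all the remote nodes. The arcs between them belong to H by the last property listed above.

b) Let S = S(Σ, t) be a row of level i. If S meets J_{i−1} or J_i, then by a) the node Σ in cell t belongs to H. This cell is not on the frame. An inward arc of the node leads to a private node of zone i−1 of a character in S. An outward arc leads to a private node of zone i of a character in S. Thus S meets both sets.

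c) Of two adjacent cells, at least one lies off the rings, so a) applies. Q.E.D.

## RECOGNITION OF PERFECTION FOR HOMOGENEOUS GRAMMARS

We first show that the pictures and the linear program of G are simple for every tile set.

**THEOREM 3.** Every grammar G_{m,n} of the preceding section is exact. Its variants are precisely the characters that fit in the rectangle.

**Proof.** Take a fractional variant and apply Assertion 2 to its support. Adjacent private nodes of one character have equal masses, since the arc between them is unique for both. Let y_i(j) be the common mass of the private nodes of zone i of j, with y_i(j) = 0 for j ∉ J_i.

Let S = S(Σ, t) be a row of level i. If its shared node has positive mass, equation (1) in an inward and in an outward direction gives

Σ_{j∈S} y_{i−1}(j) = α_t(Σ) = Σ_{j∈S} y_i(j).

Otherwise both sums are zero, by Assertion 2a. Assertion 1a now shows that the four functions y_i equal one function y. By Assertion 2c, each j with y(j) > 0 is a variant. The combination of these variants with coefficients y(j) satisfies (1), and it agrees with our fractional variant on every private node.

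It remains to observe that (1) determines all masses from those of the private nodes. For shared nodes this has just been seen. Let t′ be the right neighbor of t, and count nodes forbidden by the frame as having mass zero. Then

α_t(c, −M, b) = α_{t′}(c, −M, b) + α_{t′}(c, −M + 1, b),

since each node on the right side has a unique arc to the left. In the rightmost column α_t(c, −M, b) = 0. This recurrence and its three reflections determine first the remote symbols with one coordinate equal to ±M, and then those with two. Every arc has the mass of one of its ends.

The fractional variant therefore equals the combination. Normalization gives Σ y(j) = 1. Applying this to a variant shows that it is a single character. Q.E.D.

**THEOREM 4.** For the grammar G constructed from a tile set, the following are equivalent:

a) the tile set has no finite tiling;

b) all the grammars G_{m,n} are perfect;

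c) the grammar G_∞ is perfect.

**Proof.** Suppose first that a finite tiling exists. Take the false solution given by Assertion 1c.

It respects the sets S(Σ, t) of the second kind as well. Indeed, if any character with center u occurs, then the block of some variable (k, u) is active. By (3), the characters with center u, even after the removal of one row, include a pair of this block. That pair meets all four sets J_i.

For each i and each j ∈ J_i, take the nodes of j in zone i, the arcs of j at these nodes, and the ends of those arcs. Call the resulting subgrammar H.

Its private and remote nodes have arcs in all directions. If H contains a shared node of ring i, the associated set meets both J_{i−1} and J_i. The first supplies arcs in all inward directions, and the second in all outward directions. Thus H is undiminishable. It is nonempty, since it contains a node and the field is connected.

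On a sufficiently large rectangle, H satisfies the frame conditions. By Theorem 3, a variant there would be a character. Its private nodes would place it in all four sets J_i, which is impossible. Hence H is deceptive on that rectangle, and therefore also on the plane. Both b) and c) fail.

Now suppose that there is no finite tiling. By Assertion 1b there is no false solution. Let H be a nonempty undiminishable subgrammar, and form the sets J_i of Assertion 2. If they are finite and not all empty, they have a common element, and H has a variant.

On a rectangle this settles the matter. The sets are finite. To see that they are not all empty, start from any node. A shared node has an arc to a private one. From a remote node with a = −M, follow arcs to the right. The frame forces us to reach |a| < M. Proceed symmetrically if a = M, and then do the same vertically. We arrive at a private node. This proves b).

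On the plane two cases remain. By compactness, it suffices in each to find a variant of H on an arbitrary finite square Q.

1. *Some J_i is infinite.* Every character lies in a row of each level, the centers in a row are at bounded distance, and there are finitely many types. By Assertion 2b, J₃ is then infinite. Some character of J₃ has Q entirely in its zone 3. Assertion 2a gives the required variant on Q.

2. *All J_i are empty.* Then H has only remote nodes. Start from any node. If a = −M, follow arcs to the right until either |a| < M or the cell lies to the right of Q. Proceed symmetrically if a = M, and then do the same vertically.

   We arrive at a node (c, a, b) in a cell t. At least one of a, b equals ±M, and for each such coordinate t lies beyond Q in the direction of the walk. Consider the smallest rectangle containing Q and t. On it the character (c, t − (a, b)) has only remote symbols, and each of its arcs directed away from t is the unique arc in that direction. All these nodes and arcs therefore belong to H.

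This proves c). Q.E.D.

**THEOREM 5.** No algorithm decides, for a homogeneous grammar G, whether G_∞ is perfect, or whether all G_{m,n} are perfect. Both statements hold even if it is given that G_∞ is trim and that every G_{m,n} is exact. The second problem is Π⁰₁-complete.

**Proof.** The construction of G is effective. By Kari's theorem and Theorem 4, non-halting reduces to each problem. The grammars obtained are trim on the plane by construction, and exact on rectangles by Theorem 3. Imperfection of some G_{m,n} can be discovered by examining the rectangles in turn, so the second problem belongs to Π⁰₁. Q.E.D.

We note three consequences.

1. No recursively enumerable family of sufficient conditions covers all homogeneous grammars that are perfect on framed rectangles. Likewise, no computable function of the size of the alphabet bounds the smallest rectangle on which an imperfect grammar has a deceptive subgrammar.

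2. Give similarity 0 to the nodes of the deceptive subgrammar H in Theorem 4, and −1 to all other nodes. The nodes of greatest similarity contain a nonempty undiminishable subgrammar, so the local optimality test accepts the upper bound 0. By Theorem 3, the value of the linear program is at most −1. Thus it is undecidable whether this test is always sufficient, even when the program itself is known to be exact.

3. Attach to each cell a visual cell whose signals are the nonempty subsets of the alphabet, each joined to its elements. Such pendant cells preserve perfection. If a finite tiling exists, take as the signal in each cell the set of symbols of H there. This image is unfeasible, but elimination replies "don't know." Thus it is also undecidable whether elimination rejects every unfeasible image on all framed rectangles.

Theorem 5 concerns the plane and rectangles with a frame. Perfection on all rectangles with unrestricted boundary cells is a stronger property than perfection on the plane, and it is not treated here.

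## LITERATURE CITED

1. M. I. Schlesinger (Shlezinger), "Syntactic analysis of two-dimensional visual signals in the presence of noise," Cybernetics, 12 (1976).
2. T. Werner, "A linear programming approach to max-sum problem: a review," IEEE Trans. Pattern Anal. Mach. Intell., 29 (2007).
3. T. Dlask and T. Werner, "On relation between constraint propagation and block-coordinate descent in linear programs," Proc. CP (2020).
4. E. C. Freuder, "A sufficient condition for backtrack-free search," J. ACM, 29 (1982).
5. T. Feder and M. Y. Vardi, "The computational structure of monotone monadic SNP and constraint satisfaction," SIAM J. Comput., 28 (1998).
6. V. Dalmau and J. Pearson, "Closure functions and width 1 problems," Proc. CP (1999).
7. V. Kolmogorov, J. Thapper, and S. Živný, "The power of linear programming for general-valued CSPs," SIAM J. Comput., 44 (2015).
8. O. Čepek, P. Kučera, and V. Vlček, "Properties of SLUR formulae," Proc. SOFSEM (2012).
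9. M. Babka, T. Balyo, O. Čepek, Š. Gurský, P. Kučera, and V. Vlček, "Complexity issues related to propagation completeness," Artificial Intelligence, 203 (2013).
10. C. H. Papadimitriou and M. Yannakakis, "On recognizing integer polyhedra," Combinatorica, 10 (1990).
11. V. Klee, R. Ladner, and R. Manber, "Signsolvability revisited," Linear Algebra Appl., 59 (1984).
12. R. Berger, "The undecidability of the domino problem," Mem. Amer. Math. Soc., 66 (1966).
13. J. Kari, "Reversibility and surjectivity problems of cellular automata," J. Comput. System Sci., 48 (1994).
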